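\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp Finite Sample Rates For Dynamic Regression Parameter Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with a coefficient vector that follows a random walk in $\RR^n$, where the process variance $\sigma^2$ and the observation variance $\eta^2$ must be learned from $T$ observations. The finite sample bounds of Kozdoba, Moroshko, Mannor and Crammer contain a spectral gap factor, which was not known to be bounded over all regressor sequences even for fixed $n$. Their bound for $\eta^2$ contains a further factor $n^2\log^2T$. In this paper we find the optimal rates. Once $T$ exceeds a threshold linear in $n$, every regressor sequence with median norm $\nu$ admits errors of order
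\[
\sigma^2\sqrt{\frac1T\Big(\frac{\log n}{\log\log n}+\frac{\eta}{\sigma\nu}\Big)}
\qquad\text{and}\qquad
\frac{\eta^2+n\nu^2\sigma^2}{\sqrt T}
\]
for $\sigma^2$ and $\eta^2$ respectively. We prove that each term is necessary. A single estimator without tuning parameters attains both rates under sub Gaussian noise. The main tool is a determinant inequality which shows that the spectrum of the system operator cannot concentrate near one point.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a dynamic linear regression \citep[Chapter 3]{WH}, known vectors $u_1,\ldots,u_T\in\RR^n$ are used to take noisy scalar measurements of a drifting state. The model is
\begin{equation}
\label{eq:model}
X_t=X_{t-1}+h_t,\qquad Y_t=\inner{X_t}{u_t}+z_t,\qquad X_0=0.
\end{equation}
The variables $z_t$ and the coordinates of the vectors $h_t$ are independent, centered and sub Gaussian, with variances $\eta^2$ and $\sigma^2$ respectively. We call the sequence $(u_t)$ the \emph{design}. It is deterministic and otherwise arbitrary. To track $X_t$ with a Kalman filter one needs the two variances, and our subject is how accurately they can be recovered from $Y_1,\ldots,Y_T$.

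\citet{KMMC} introduced the Spectrum Thresholding Variance Estimator (STVE). Their main result (Theorem 1 and Corollary 2 there) is that with probability $1-8\delta$ its errors in $\sigma^2$ and $\eta^2$ are at most
\begin{equation}
\label{eq:old}
C\,\frac{B\,\Gamma}{\sqrt T}
\qquad\text{and}\qquad
C\,\frac{B\,\Gamma}{\sqrt T}\;n^2|u_{max}|^2\log^2T .
\end{equation}
Here $B=(1+\kappa^2)(1+|u_{min}|^{-2})\log\frac1\delta$, $\kappa$ is the sub Gaussian constant, and $|u_{min}|,|u_{max}|$ are the extreme norms in the design. The factor $\Gamma\ge1$ is large when the spectrum of the system is nearly flat. Their Proposition 10 bounds it by $1+Cn|u_{max}|/\min_t|\sum_ju_{tj}|$, which is infinite as soon as the coordinates of one $u_t$ sum to zero. This leaves open whether the rate $T^{-1/2}$ holds uniformly over designs, and how the error depends on the dimension.

In this paper we answer both questions. Let $\nu$ be the median of the norms $|u_t|$, and set
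\begin{equation}
\label{eq:rates}
\ell=\frac{\log(n+16)}{\log\log(n+16)},\qquad
q=\frac{\eta}{\sigma\nu},\qquad
r_1=\sigma^2\sqrt{\frac{\ell+q}{T}},\qquad
r_2=\frac{\eta^2+n\nu^2\sigma^2}{\sqrt T}.
\end{equation}
We show that the optimal errors at confidence $1-\delta$, in the worst case over designs, are of order $r_1\sqrt{\log(1/\delta)}$ and $r_2\sqrt{\log(1/\delta)}$ (Theorems \ref{thm:main} and \ref{thm:lower}). For unit vectors and variances of order one, this replaces the factors $\Gamma$ and $\Gamma n^2\log^2T$ in \eqref{eq:old} by $\sqrt\ell$ and $n$. That improvement is already achieved by a closed form estimator, in time linear in $T$, under the noise assumption used for \eqref{eq:old} (Theorem \ref{thm:closed}).

The analysis rests on a deterministic fact: for every design with $T\ge4n$, the eigenvalues of the system have mean squared relative spread at least $c/\ell$, and this order is attained. We prove it by expressing the characteristic polynomial through $n\times n$ transfer matrices.

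Section \ref{sec:lit} reviews earlier work and Section \ref{sec:notation} fixes notation. The estimators and main results are in Section \ref{sec:overview}, the spectral estimates in Section \ref{sec:spectrum}, and the designs behind the lower bounds in Section \ref{sec:designs}. All proofs are in the Supplementary Material.

\section{Literature}
\label{sec:lit}

The relevant work falls into three groups.

(i) \emph{Time varying regression.} Identifiability was studied by \citet{CW}, and asymptotically consistent autocorrelation methods by \citet{Bel} and \citet{Dun}, under observability conditions. We assume no such condition. \citet{JMSS} give finite sample bounds for learning stable hidden dynamics from i.i.d.\ regressors, a setting that excludes the random walk. The closest work is \citet{KMMC}, and we know of no later improvement of \eqref{eq:old}. From that paper we take the operator formulation and the plan of combining spectral estimates with the Hanson-Wright inequality.

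(ii) \emph{Constant designs.} For $n=1$ and $u_t=1$, the model is a random walk observed in noise. The Gaussian case is well understood \citep{GJ,CMS}. The term $q$ in $r_1$ corresponds to the rate $T^{-1/4}$ found there, so its necessity is known. What we add is that the same term suffices for every design.

(iii) \emph{Variance components.} Our closed form estimator is the MINQUE of \citet{Rao}; the new part is its error bound for \eqref{eq:model}. \citet{DE} prove finite sample bounds for the Gaussian maximum likelihood estimator under sub Gaussian noise, by chaining the Hanson-Wright inequality, as we also do. Their bounds deteriorate with a high power of the largest eigenvalue of the covariance, which here grows like $T^2$. \citet{SE} construct confidence intervals with asymptotically uniform coverage in Gaussian mixed models, under a spectral condition.

Two further ideas come from elsewhere. Our adaptive estimator follows the min-max scheme of $\rho$-estimation \citep{BBS}, including its use of VC classes. We use a quadratic test statistic, since our coordinates are dependent and their laws unknown. Deducing that eigenvalues cannot cluster from a lower bound on a transfer matrix determinant is the idea behind the log-H\"older continuity theorem of \citet{CS}. We need a finite length version, without ergodicity or bounds on the coefficients, and with the sharp dependence on $n$.

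\section{Notation}
\label{sec:notation}

The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence. We write $|\cdot|$ for the Euclidean norm, $\hs{\cdot}$ for the Hilbert-Schmidt norm, $\succeq$ for the semidefinite order, and $e_j$ for the standard basis vectors. Eigenvalues are listed in non-increasing order. For Weyl's inequalities and Cauchy interlacing see \citet{Bha}. A centered variable $\zeta$ is $SG(\kappa)$ if $\mathbb P(|\zeta|>t)\le2e^{-t^2/\kappa^2}$ for all $t>0$.

A \emph{median norm} of the design is a number $\nu$ such that each of the inequalities $|u_t|\le\nu$ and $|u_t|\ge\nu$ holds for at least $T/2$ indices. The parameter is $\theta=(\theta_1,\theta_2)=(\sigma^2,\eta^2)\in\Theta=(0,\infty)^2$, and we write $q(\theta),r_j(\theta)$ for the quantities \eqref{eq:rates} when the parameter varies. In all statistical statements we assume $T\ge4n$, $\nu>0$ and $0<\delta\le\frac1{16}$, and we put $L=\log\frac1\delta$.

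\section{Overview of the approach}
\label{sec:overview}

In vector form, \eqref{eq:model} reads $Y=Ah+z$, where $(Ah)_t=\inner{u_t}{\sum_{s\le t}h_s}$. The operator $A$ is called $O_uS$ in \citet{KMMC}. The covariance of $Y$ is
\[
\Sigma(\theta)=\sigma^2K+\eta^2I,\qquad K=AA^*,\qquad K_{st}=\min(s,t)\inner{u_s}{u_t}.
\]
Let $\lambda_1\ge\cdots\ge\lambda_T\ge0$ be the eigenvalues of $K$, and let $y_i$ be the coordinates of $Y$ in a corresponding orthonormal eigenbasis. Then
\[
\mathbb Ey_i^2=s_i(\theta):=\inner{a_i}{\theta},\qquad a_i=(\lambda_i,1).
\]
Our task is thus to fit a line to the points $(\lambda_i,y_i^2)$. Since $y_i^2$ fluctuates on the scale of its mean, we measure a perturbation $\Delta\in\RR^2$ of $\theta$ by
\[
\|\Delta\|_\theta^2=\sum_i\frac{s_i(\Delta)^2}{s_i(\theta)^2}=\inner{J(\theta)\Delta}{\Delta},
\qquad J(\theta)=\sum_i\frac{a_ia_i^*}{s_i(\theta)^2}.
\]
The matrix $J(\theta)$ is invertible unless $K$ is a multiple of $I$. For $K\neq0$ that would require $T$ nonzero orthogonal vectors in $\RR^n$, which is impossible as $T>n$. Set
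\[
\EE_j(\theta)=\sqrt{(J(\theta)^{-1})_{jj}}=\max\{|\Delta_j|:\|\Delta\|_\theta\le1\}.
\]
For Gaussian noise the Fisher information is $J/2$, so $\sqrt2\,\EE_j$ is the Cram\'er-Rao error for $\theta_j$.

The first estimator is the least squares fit with the weights of the fixed parameter $(1,1)$:
\begin{equation}
\label{eq:closed}
\check\theta=J(1,1)^{-1}\sum_i\frac{y_i^2\,a_i}{(\lambda_i+1)^2}.
\end{equation}
No eigendecomposition is needed to compute it. Indeed, $J$ is minus the Hessian of $\log\det\Sigma(\theta)$, and the sum is minus the gradient of $\inner{\Sigma(\theta)^{-1}Y}{Y}$ at $(1,1)$. The Kalman recursion and its first two derivatives give these in $O(Tn^2)$ arithmetic operations.

Fixed weights cannot suit all ratios $\sigma/\eta$. The second estimator compares candidates in pairs, and lets each pair supply its own weights. For $\theta,\theta'\in\Theta$ define
\[
\varphi_i(\theta,\theta')=\frac{s_i(\theta')-s_i(\theta)}{s_i(\theta')+s_i(\theta)},
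\qquad
d(\theta,\theta')=|\varphi(\theta,\theta')|=\|\theta'-\theta\|_{\theta+\theta'} .
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Pairwise comparison estimator}
\begin{enumerate}
\item Compute $\lambda_i$ and $y_i$ for $i\le T$.
\item For $\theta,\theta'\in\Theta$ set
\[
\Psi(\theta,\theta')=\sum_i\varphi_i(\theta,\theta')\Big(\frac{2y_i^2}{s_i(\theta)+s_i(\theta')}-1\Big),
\qquad \Upsilon(\theta)=\sup_{\theta'\in\Theta}\Psi(\theta,\theta').
\]
\item Return $\hat\theta\in\Theta$ with $\Upsilon(\hat\theta)\le\inf_\Theta\Upsilon+1$.
\end{enumerate}
\end{minipage}}
\end{center}

Neither estimator uses $\kappa$ or $\delta$. We now state the guarantees, and comment on them afterwards.

\begin{thm}
\label{thm:closed}
Let the coordinates of $h$ and $z$ be $SG(\kappa)$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:closed_inst}
|\check\theta_j-\theta_j|\le C\kappa^2L\,\EE_j(1,1),\qquad j=1,2.
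\end{equation}
If $T\ge400n(1+1/\nu)$, this implies
\[
|\check\theta_1-\sigma^2|\le C\kappa^2L\sqrt{\frac{\ell+1/\nu}{T}},
\qquad
|\check\theta_2-\eta^2|\le C\kappa^2L\,\frac{1+n\nu^2}{\sqrt T}.
\]
The last inequality needs only $T\ge16n$.
\end{thm}

\begin{thm}
\label{thm:main}
Let the coordinates of $h/\sigma$ and $z/\eta$ be $SG(\kappa)$. With probability at least $1-\delta$ we have $d(\theta,\hat\theta)\le C\kappa^2\sqrt L$, and on this event the following hold.
\begin{enumerate}
\item[(a)] If $T\ge400n(1+q)$ and $T\ge C\kappa^4L(\ell+q)$, then
\[
|\hat\theta_1-\sigma^2|\le C\kappa^2\sigma^2\sqrt{\frac{(\ell+q)L}{T}},
\qquad
|\hat\theta_2-\eta^2|\le C\kappa^2(\eta^2+n\nu^2\sigma^2)\sqrt{\frac LT}.
\]
\item[(b)] If $\kappa^2\sqrt L\,\EE_k(\theta)\le c\,\theta_k$ for $k=1,2$, then $|\hat\theta_j-\theta_j|\le C\kappa^2\sqrt L\,\EE_j(\theta)$ for $j=1,2$.
\end{enumerate}
\end{thm}

Both parts are optimal. For a given design, call a pair $\theta,\theta'$ \emph{$a$-hard for coordinate $j$} if, with Gaussian noise, every estimator of coordinate $j$ has error at least $a$ with probability at least $\delta$ under one of the two parameters.

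\begin{thm}
\label{thm:lower}
Fix $\theta\in\Theta$ and $j\in\{1,2\}$.
\begin{enumerate}
\item[(a)] For all $n$, $\nu>0$ and $T\ge\max\{4n,L(\ell+q)\}$, there are a design in $\RR^n$ with median norm $\nu$ and a parameter $\theta'$ with $r_j(\theta')\le Cr_j(\theta)$ such that $\theta,\theta'$ is $c\sqrt L\,r_j(\theta)$-hard for coordinate $j$. For $j=1$ one can take $|u_t|=\nu$ for all $t$. If $T\ge Ln^2$, then also $1+q(\theta')\le C(1+q)$.
\item[(b)] For every design with $\sqrt L\,\EE_k(\theta)\le\theta_k/2$ for $k=1,2$, there is $\theta'$ with $|\theta'_k-\theta_k|\le\theta_k/2$ for $k=1,2$ such that $\theta,\theta'$ is $\frac12\sqrt L\,\EE_j(\theta)$-hard for coordinate $j$.
\end{enumerate}
\end{thm}

Parts (a) determine the worst case over designs. Parts (b) show that $\hat\theta$ is also optimal up to a constant on each individual design, provided both variances can be estimated with small relative error.

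The explicit bounds depend on the design only through $n$ and $\nu$. Almost half of the vectors may vanish, and almost half may be arbitrarily long. Some condition $T>n$ is needed, since for $T\le n$ the design $u_t=e_t/\sqrt t$ has $K=I$ and only $\sigma^2+\eta^2$ is identifiable. Note also that Theorem \ref{thm:main} normalizes the noises, so that $\kappa$ is an absolute constant in the Gaussian case whatever $\theta$ is. Theorem \ref{thm:closed} keeps the convention of \eqref{eq:old}, and Section \ref{sec:gap} shows that \eqref{eq:closed_inst} never exceeds a constant multiple of \eqref{eq:old}.

Finally, our estimates improve the guarantee for STVE itself. Suppose all $u_t\ne0$. Let $R$ be the pseudo-inverse of $A$, and $R'$ its truncation to the $p$ largest singular values. The gap factor in \eqref{eq:old} is $\Gamma=\big(1-p\hs{R}^2/(T\hs{R'}^2)\big)^{-1}$.

\begin{cor}
\label{cor:stve}
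If $T/4\le p\le3T/4$, then $\Gamma\le C\ell$ and $\hs{R}^2\ge T/(256n\nu^2)$. Consequently, with probability at least $1-8\delta$ the errors of STVE are at most $CB\ell/\sqrt T$ and $CB\ell n\nu^2/\sqrt T$.
\end{cor}

\section{Properties of $K$}
\label{sec:spectrum}

To fit a line accurately we need the abscissae $\lambda_i$ to be spread out. We first locate them.

\begin{lem}
\label{lem:K}
For every design:
\begin{enumerate}
\item[(i)] $K\succeq\frac14\Diag(|u_1|^2,\ldots,|u_T|^2)$.
\item[(ii)] $\lambda_i\le4n|u_{max}|^2T^2/i^2$ for all $i$.
\item[(iii)] $\#\{i:\lambda_i\ge\nu^2x^2\}\ge\dfrac{T}{50(1+x)}-4n$ for all $x>0$.
\end{enumerate}
\end{lem}

Even for unit vectors, these bounds allow most eigenvalues to sit at a single point between $1$ and $n$. The next inequality limits such clustering, since each eigenvalue near $1/b$ contributes a factor of order $\phi$ to its left side.

\begin{lem}
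\label{lem:det}
Suppose that at most $m$ of the $u_t$ are nonzero, where $m\le T$ is an integer. For all $b\ge0$ and $0<\phi\le\pi/2$,
\[
\prod_{i\le T}\big|1-e^{\ii\phi}b\lambda_i\big|\;\ge\;(\sin\phi)^{\,n+m-m^2/(2T)} .
\]
\end{lem}

A few very large eigenvalues can compensate for a cluster. After truncating the design, Lemma \ref{lem:K}(ii) shows that each of them is worth about a factor $n$. This tradeoff produces $\ell$.

\begin{thm}
\label{thm:spread}
For every design with $T\ge4n$ and every $\lambda>0$,
\[
\frac1T\sum_{i\le T}\Big(\frac{\lambda_i-\lambda}{\lambda_i+\lambda}\Big)^2\ge\frac c\ell .
\]
\end{thm}

These results bound the Cram\'er-Rao errors of all designs.

\begin{prop}
\label{prop:info}
Let $\theta\in\Theta$. If $T\ge400n(1+q)$, then for all $\Delta\in\RR^2$,
\begin{equation}
\label{eq:info}
\sum_i\min\Big\{1,\frac{s_i(\Delta)^2}{s_i(\theta)^2}\Big\}\ge\frac{cT}{\ell+q}\,\min\Big\{1,\frac{\Delta_1^2}{\sigma^4}\Big\},
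\end{equation}
and $\EE_1(\theta)\le Cr_1(\theta)$. If $T\ge16n$, then $\EE_2(\theta)\le Cr_2(\theta)$.
\end{prop}

\section{Extremal Designs}
\label{sec:designs}

Three designs account for Theorem \ref{thm:lower}(a). The constant design gives the term $q$. A design that cycles through the coordinates gives $r_2$, because each coordinate accumulates process variance $n\sigma^2$ between visits, which masks the observation noise.

The third design gives $\ell$. Each coordinate is visited after waiting times that grow geometrically, with ratio about $m$, and that start over after $m$ visits. Apart from one visit in $m$, the rescaled measurements then behave almost like white noise. Interleaving these schedules so that they fill the time axis takes about $m^m$ coordinates. In this way we show that Theorem \ref{thm:spread} is sharp, even for unit vectors and arbitrarily large $T$.

\begin{prop}
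\label{prop:flat}
For $T\ge n\ge2\cdot5^7$ there are unit vectors $u_1,\ldots,u_T\in\RR^n$ and $0<\lambda\le C\ell^2$ such that $\sum_i(1-\lambda/\lambda_i)^2\le CT/\ell$.
\end{prop}

\section{Conclusion And Future Work}

We have determined, up to constants, how accurately the two variances of a dynamic regression can be learned. In the worst case the dimension costs a factor $n$ for the observation variance, and only $\sqrt{\log n/\log\log n}$ for the process variance.

Our absolute constants are large, and we have not evaluated the estimators empirically. We do not claim that the dependence on $\kappa$, or the factor $1+q$ in the condition $T\ge400n(1+q)$, is optimal. The estimator $\hat\theta$ is defined by a min-max problem in four real variables, for which we give no running time bound. It would be useful to know whether reweighting \eqref{eq:closed} a few times achieves the same guarantee.

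\appendix
\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Outline}

Sections \ref{sec:pK} to \ref{sec:pinfo} prove the results of Section \ref{sec:spectrum}. The upper bounds are proved in Section \ref{sec:pupper}, the lower bounds in Sections \ref{sec:pflat} and \ref{sec:plower}, and Corollary \ref{cor:stve} in Section \ref{sec:gap}.

For $E\subset\{1,\ldots,T\}$, let $K_E$ be the corresponding principal submatrix. Replacing $u_t$ by $0$ outside $E$ turns $K$ into $K_E\oplus0$, so Lemmas \ref{lem:K}(ii) and \ref{lem:det} apply to the eigenvalues of $K_E$. We will also use the elementary bounds
\begin{equation}
\label{eq:elem}
|1-e^{\ii\phi}x|\le|1-x|+\phi\quad(x\in\RR,\ \phi\ge0),
\qquad
\prod_{i\le k}\frac Ti=\frac{T^k}{k!}\le e^T .
\end{equation}

\section{Bounds on $K$, Lemma \ref{lem:K}}
\label{sec:pK}

\begin{proof}
(i) For $w\in\RR^T$ we have
\begin{equation}
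\label{eq:form}
\inner{Kw}{w}=\sum_{t\le T}|g_t|^2,\qquad g_t=\sum_{s\ge t}w_su_s .
\end{equation}
Since $w_tu_t=g_t-g_{t+1}$ with $g_{T+1}=0$, it follows that $\sum_tw_t^2|u_t|^2\le4\inner{Kw}{w}$.

(ii) Let $k=\lceil2nT/i\rceil$, and define $(A'h)_t=\inner{u_t}{X_t-X_{k\lfloor t/k\rfloor}}$, where $X_t=\sum_{s\le t}h_s$. The vector $(A-A')h$ depends only on $X_k,X_{2k},\ldots$, so $A-A'$ has rank at most $nT/k\le i/2$. Also $\hs{A'}^2\le T(k-1)|u_{max}|^2$. By Weyl's inequality, the $i$-th singular value of $A$ is at most the $\lceil i/2\rceil$-th singular value of $A'$. Hence $\lambda_i\le\frac2i\hs{A'}^2\le4n|u_{max}|^2T^2/i^2$.

(iii) We compare the symmetric and skew parts of a triangular matrix, in the spirit of \citet{GK}. We may assume $\nu>0$. Let $E=\{t_1<\cdots<t_m\}$ be the set of times with $|u_t|\ge\nu$, so that $m\ge T/2$. Put $v_j=u_{t_j}/|u_{t_j}|$. Let $G$ be the Gram matrix of the $v_j$, and let $M$ be its lower triangular part, including the diagonal.

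For $w$ supported on $E$, keep only the terms $t=t_j$ in \eqref{eq:form} and use $|g_{t_j}|^2\ge\inner{g_{t_j}}{v_j}^2$. This gives $K_E\succeq DMM^*D$ with $D=\Diag(|u_{t_j}|)\succeq\nu I$. By interlacing, $\lambda_i\ge\nu^2\lambda_i(MM^*)$ for $i\le m$. It therefore suffices to count the singular values of $M$ that are at least $x$.

Write $M=\frac12I+\frac12G+H$, where $H=\frac12(M-M^*)$ is skew-symmetric, with eigenvalues $\ii\omega_j$. For $a>0$, the matrix $aI+\frac12G+H$ is triangular with diagonal $a+\frac12$, so its inverse has trace $m/(a+\frac12)$. This inverse and $(aI+H)^{-1}$ both have norm at most $1/a$, because the matrices being inverted have symmetric part $\succeq aI$. Their difference has rank at most $n$, so their traces differ by at most $2n/a$. Taking real parts,
\[
\Phi(a):=\sum_j\frac{\omega_j^2}{a^2+\omega_j^2}
\qquad\text{satisfies}\qquad
\Big|\Phi(a)-\frac m{2a+1}\Big|\le2n .
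\]
If $|\omega|<x$, then $\frac{\omega^2}{100x^2+\omega^2}\le\frac1{50}\cdot\frac{\omega^2}{x^2+\omega^2}$. Therefore
\[
\#\{j:|\omega_j|\ge x\}\ge\Phi(10x)-\frac{\Phi(x)}{50}
\ge\Big(\frac1{10}-\frac1{50}\Big)\frac m{2x+1}-3n\ge\frac T{50(1+x)}-3n .
\]
The singular values of the normal matrix $\frac12I+H$ are $(\frac14+\omega_j^2)^{1/2}\ge|\omega_j|$. Adding $\frac12G$, of rank at most $n$, lowers the count by at most $n$.
\end{proof}

\section{Proof of Lemma \ref{lem:det}}

\begin{proof}
Put $\omega=-be^{\ii\phi}$, and define complex $n\times n$ matrices by $Q_0=0$, $P_0=I$ and
\[
Q_t=Q_{t-1}+P_{t-1},\qquad P_t=P_{t-1}+\omega\,u_tu_t^*Q_t .
\]
Let $K_t$ be the leading $t\times t$ block of $K$. We first check that
\begin{equation}
\label{eq:transfer}
\det P_t=\det(I+\omega K_t).
\end{equation}
Let $U$ and $F$ be the $t\times n$ matrices with rows $u_s^*$ and $u_s^*Q_s$. Let $D=\Diag(1,\ldots,t)$ and $N_{sj}=(s-j)_+\inner{u_s}{u_j}$. Summing the recursions gives
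\[
P_t=I+\omega U^*F,\qquad Q_s=sI+\omega\sum_{j<s}(s-j)u_ju_j^*Q_j .
\]
The second identity yields $F=DU+\omega NF$. Since $N$ is strictly lower triangular, $\det(I-\omega N)=1$, and Sylvester's determinant identity gives
\[
\det P_t=\det\big(I+\omega U^*(I-\omega N)^{-1}DU\big)=\det\big(I-\omega N+\omega DUU^*\big).
\]
As $s-(s-j)_+=\min(s,j)$, we have $DUU^*-N=K_t$, which proves \eqref{eq:transfer}.

Next, note that $|\alpha+\omega\beta|\ge\alpha\sin\phi$ for $\alpha,\beta\ge0$, as one sees from the imaginary part of $e^{-\ii\phi}(\alpha+\omega\beta)$. The rank of $K_t$ is at most $\min(t,m)$, so
\begin{equation}
\label{eq:trivial}
f_t:=\log|\det P_t|\ge\min(t,m)\log\sin\phi .
\end{equation}

We improve this bound by an energy identity. For $v\in\mathbb C^n$ put $x_t=Q_tv$ and $p_t=P_tv$. The recursions give
\[
x_t^*p_t-x_{t-1}^*p_{t-1}=|p_{t-1}|^2+\omega|u_t^*x_t|^2 .
\]
Summing over $t\le T$, we get $|x_T^*p_T|\ge\alpha\sin\phi$ with $\alpha=\sum_{t=0}^{T-1}|p_t|^2$. On the other hand $x_T=\sum_{t=0}^{T-1}p_t$, so $|x_T|^2\le T\alpha$. Hence $|p_T|^2\ge\alpha\sin^2\phi/T$. Since $v$ was arbitrary,
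\[
P_T^*P_T\succeq\sin^2\phi\cdot\frac1T\sum_{t=0}^{T-1}P_t^*P_t .
\]
The function $\log\det$ is monotone and concave on positive definite matrices, so
\[
f_T\ge n\log\sin\phi+\frac1T\sum_{t=0}^{T-1}f_t .
\]
It remains to insert \eqref{eq:trivial} and use $\sum_{t=0}^{T-1}\min(t,m)\le Tm-m^2/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:spread}}

\begin{proof}
Rescale the design so that $\lambda=1$. Suppose that the average in the theorem is at most $\epsilon$, where $0<\epsilon\le\epsilon_0$ and $\epsilon_0$ is a small absolute constant. We must show that $\epsilon\ge c/\ell$. Put $\phi=\epsilon^{1/4}$. By Markov's inequality,
\[
\#\{i:\lambda_i>2\}\le9\epsilon T,\qquad\#\{i:|\lambda_i-1|>\phi\}\le9\sqrt\epsilon\,T .
\]
By Lemma \ref{lem:K}(i) and the first bound, the set $E=\{t:|u_t|^2\le8\}$ omits at most $9\epsilon T$ times. Let $\mu_i$ be the eigenvalues of $K_E$. By interlacing, at most $9\epsilon T$ of them exceed $2$, and at least $(1-9\sqrt\epsilon-9\epsilon)T\ge7T/8$ of them lie in $[1-\phi,1+\phi]$.

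By \eqref{eq:elem} and Lemma \ref{lem:K}(ii),
\[
|1-e^{\ii\phi}\mu_i|\le
\begin{cases}
2\phi&\text{if }|\mu_i-1|\le\phi,\\
3&\text{if }\mu_i\le2,\\
\frac32\mu_i\le48\,nT^2/i^2&\text{if }\mu_i>2 .
\end{cases}
\]
The indices in the last case form an initial segment, so the product of their factors $T^2/i^2$ is at most $e^{2T}$. Apply Lemma \ref{lem:det} with $m=T$ and $b=1$. Since $n+T/2\le3T/4$, we obtain
\[
(\sin\phi)^{3T/4}\le(48e^2)^T\,\phi^{7T/8}\,n^{9\epsilon T}.
\]
Thus $\frac1{32}\log\frac1\epsilon\le C+9\epsilon\log n$. For $\epsilon_0$ small enough the constant is absorbed into the left side, and $\frac1\epsilon\log\frac1\epsilon\le C\log n$. This implies $1/\epsilon\le C\ell$.
\end{proof}

\section{Proof of Proposition \ref{prop:info}}
\label{sec:pinfo}

\begin{proof}
\emph{The process variance.} Assume $\Delta_1\ne0$, and put $\lambda=-\Delta_2/\Delta_1$ and $\rho=\eta^2/\sigma^2=\nu^2q^2$. Then
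\[
\frac{s_i(\Delta)}{s_i(\theta)}=\frac{\Delta_1}{\sigma^2}\,w_i,\qquad w_i=\frac{\lambda_i-\lambda}{\lambda_i+\rho}.
\]
So for \eqref{eq:info} it suffices to show that $\sum_i\min(1,w_i^2)\ge cT/(\ell+q)$. If $\lambda\ge\rho/2$, then $|w_i|\ge\frac12|\lambda_i-\lambda|/(\lambda_i+\lambda)$, and Theorem \ref{thm:spread} applies. If $\lambda<\rho/2$, then $w_i\ge\frac14$ whenever $\lambda_i\ge\rho$. By Lemma \ref{lem:K}(iii) there are at least $T/(100(1+q))$ such indices. This proves \eqref{eq:info}. Applying it to small multiples of $\Delta$ gives $\|\Delta\|_\theta\ge c|\Delta_1|/r_1$, that is, $\EE_1\le Cr_1$.

\emph{The observation variance.} Let $E=\{t:|u_t|\le\nu\}$ and $m=|E|\ge T/2\ge8n$. Let $\mu_1,\ldots,\mu_m$ be the eigenvalues of $K_E$. Write $\Sigma=\Sigma(\theta)$ and $Z=\Sigma^{-1/2}(\Delta_1K+\Delta_2I)\Sigma^{-1/2}$. If $\Pi:\RR^E\to\RR^T$ is the inclusion, then $V=\Sigma^{1/2}\Pi(\Pi^*\Sigma\Pi)^{-1/2}$ is an isometry. Therefore
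\[
\|\Delta\|_\theta^2=\hs{Z}^2\ge\hs{V^*ZV}^2=\sum_{i\le m}\Big(\frac{\Delta_1\mu_i+\Delta_2}{\sigma^2\mu_i+\eta^2}\Big)^2 .
\]
Put $\Lambda=\eta^2+n\nu^2\sigma^2$ and $\beta_i=(i/T)^2\le1$. Lemma \ref{lem:K}(ii) gives $\sigma^2\mu_i+\eta^2\le4\Lambda/\beta_i$. Assume $\Delta_2\ne0$ and set $b=\max(0,-\Delta_1/\Delta_2)$. Then
\[
\|\Delta\|_\theta^2\ge\frac{m\Delta_2^2}{16\Lambda^2}\,Q^2,
\qquad Q=\Big(\frac1m\sum_{i\le m}\beta_i^2(1-b\mu_i)^2\Big)^{1/2}.
\]
For $K_E$, the exponent in Lemma \ref{lem:det} is at most $n+3m/4\le7m/8$. Also $\prod_i\beta_i\ge e^{-2T}\ge e^{-4m}$. By \eqref{eq:elem} and the inequalities between the quadratic, arithmetic and geometric means,
\[
Q+\phi\ge\frac1m\sum_{i\le m}\beta_i\,|1-e^{\ii\phi}b\mu_i|\ge e^{-4}(\sin\phi)^{7/8}.
\]
For a small enough absolute constant $\phi$, the right side is at least $2\phi$. Hence $Q\ge c$, and $\EE_2\le C\Lambda/\sqrt T$.
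\end{proof}

\section{Proofs of Theorems \ref{thm:closed} and \ref{thm:main}}
\label{sec:pupper}

We use two published results.

\medskip\noindent\textbf{Hanson-Wright inequality} \citep{RV}. If $\zeta$ has independent $SG(\kappa)$ coordinates, $M$ is a matrix and $x\ge1$, then with probability at least $1-e^{-x}$,
\[
|\inner{M\zeta}{\zeta}-\mathbb E\inner{M\zeta}{\zeta}|\le C\kappa^2\big(\hs{M}\sqrt x+\|M\|_{op}\,x\big).
\]

\noindent\textbf{VC entropy bound} \citep[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18(viii)]{VW}. Let $V\subset\RR^T$ be a subspace of dimension at most $2$, and let $\psi:\RR\to\RR$ be a continuous non-decreasing function, applied coordinatewise. Suppose $\mathcal F\subset\psi(V)$, and let $F\in\RR^T$ satisfy $|f_i|\le F_i$ for all $f\in\mathcal F$ and all $i$. Then for $0<\epsilon<1$, $\mathcal F$ is covered by $(C/\epsilon)^C$ Euclidean balls of radius $\epsilon|F|$.

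\medskip
Fix a reference point $\theta^\circ=(\alpha^2,\beta^2)\in\Theta$. The vector with coordinates $y_i/\sqrt{s_i(\theta^\circ)}$ equals $W\zeta$, where $\zeta=(h/\alpha,z/\beta)$ and $WW^*=I$. For $b\in\RR^T$, the matrix $W^*\Diag(b)W$ has Hilbert-Schmidt norm $|b|$ and operator norm $|b|_\infty$. So if the coordinates of $\zeta$ are $SG(\kappa)$, then with probability at least $1-e^{-x}$,
\begin{equation}
\label{eq:HW}
Z(b):=\sum_ib_i\,\frac{y_i^2-s_i(\theta)}{s_i(\theta^\circ)}
\qquad\text{satisfies}\qquad
|Z(b)|\le C\kappa^2\big(|b|\sqrt x+|b|_\infty x\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Take $\theta^\circ=(1,1)$ and $b_i=(J(1,1)^{-1}a_i)_j/(\lambda_i+1)$. Then $\check\theta_j-\theta_j=Z(b)$ and $|b|_\infty\le|b|=\EE_j(1,1)$. Thus \eqref{eq:closed_inst} follows from \eqref{eq:HW} with $x=2L$. The explicit bounds are Proposition \ref{prop:info} at the point $(1,1)$.
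\end{proof}

From now on $\theta^\circ=\theta$ is the true parameter. The coordinates of $\zeta$ then have variance one, which forces $\kappa\ge c$.

\begin{lem}
\label{lem:uniform}
Under the assumption of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\[
\Psi(\theta,\theta')\le C\kappa^4L-\tfrac12d(\theta,\theta')^2\qquad\text{for all }\theta'\in\Theta .
\]
\end{lem}

\begin{proof}
Write $\varphi=\varphi(\theta,\theta')$. Since $2s_i(\theta)/(s_i(\theta)+s_i(\theta'))=1-\varphi_i$,
\begin{equation}
\label{eq:Psi}
\Psi(\theta,\theta')=\sum_i\varphi_i\Big((1-\varphi_i)\frac{y_i^2}{s_i(\theta)}-1\Big)=Z(g(\varphi))-|\varphi|^2,
\end{equation}
where $g(t)=t(1-t)$ acts coordinatewise. On $[-1,1]$ the function $g$ is $3$-Lipschitz, and $|g(t)|\le2|t|$. For $D>0$ let $\mathcal F_D=\{\varphi(\theta,\theta'):\theta'\in\Theta,\ d(\theta,\theta')\le D\}$.

\emph{Entropy.} We have $\varphi=\psi(w)$, where $w_i=s_i(\theta'-\theta)/s_i(\theta)>-1$ and $\psi(t)=t/(2+t)$, extended by $-1$ for $t\le-1$. The vectors $w$ lie in a fixed two dimensional subspace, and
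\begin{equation}
\label{eq:psi}
\tfrac13\min(1,|t|)\le|\psi(t)|\le\min(1,|t|).
\end{equation}
Consider a finite subset of $\mathcal F_D$. Among its vectors $w$, choose $w',w''$ spanning a parallelogram of maximal area. If all are collinear, let $w'=w''$ be a longest one. By Cramer's rule, each $w$ is a combination of $w',w''$ with coefficients in $[-1,1]$. By \eqref{eq:psi}, the subset is dominated by $F_i=3|\psi(w_i')|+3|\psi(w_i'')|$, and $|F|\le6D$. The entropy bound now shows that an $\epsilon D$-separated subset of $\mathcal F_D$ has at most $(C/\epsilon)^C$ points. Hence for each $j\ge1$, $\mathcal F_D$ contains a $2^{-j}D$-net $\mathcal N_j$ of size at most $e^{Cj}$.

\emph{Chaining.} Fix an integer $k\ge1$. Apply \eqref{eq:HW} with $x=C'k$ to $g(f)$ for each $f\in\mathcal N_k$. For every $j\ge k$, apply it with $x=C'j$ to $g(f)-g(f')$ for each $f\in\mathcal N_{j+1}$ and $f'\in\mathcal N_j$. If the absolute constant $C'$ is large, then with probability at least $1-e^{-k}$ all the resulting bounds hold:
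\[
|Z(g(f))|\le C\kappa^2(D\sqrt k+k),\qquad|Z(g(f))-Z(g(f'))|\le C\kappa^2j\,|f-f'| .
\]
Approximate a point of $\mathcal F_D$ by its nearest points in $\mathcal N_k,\mathcal N_{k+1},\ldots$ and telescope. Since $\sum_jj2^{-j}<\infty$,
\begin{equation}
\label{eq:chain}
\sup_{f\in\mathcal F_D}|Z(g(f))|\le C\kappa^2(D\sqrt k+k).
\end{equation}

\emph{Peeling.} For $l\ge0$ use \eqref{eq:chain} with $D_l=2^lC_0\kappa^2\sqrt L$ and $k_l=\lceil L\rceil+l+1\le2\cdot4^lL$. The failure probabilities sum to at most $\delta$. As $\kappa\ge c$, a large absolute constant $C_0$ makes the right side of \eqref{eq:chain} at most $D_l^2/8$ for all $l$. Given $\theta'$, take the least $l$ with $|\varphi|\le D_l$. Either $l=0$ or $D_l<2|\varphi|$, so $Z(g(\varphi))\le D_0^2/8+|\varphi|^2/2$. Now use \eqref{eq:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first note that $\hat\theta$ is well defined. Since $\varphi_i=\tanh\big(\frac12\log\frac{s_i(\theta')}{s_i(\theta)}\big)$, the middle expression in \eqref{eq:Psi} is locally bounded and continuous in $\theta$, uniformly in $\theta'$. So $\Upsilon$ is finite and continuous, and $\Upsilon(\theta)\ge\Psi(\theta,\theta)=0$. One can therefore select $\hat\theta$ measurably among the rational points.

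The statistic $\Psi$ is antisymmetric. On the event of Lemma \ref{lem:uniform},
\[
\tfrac12d(\theta,\hat\theta)^2-C\kappa^4L\le-\Psi(\theta,\hat\theta)=\Psi(\hat\theta,\theta)\le\Upsilon(\hat\theta)\le\Upsilon(\theta)+1\le C\kappa^4L+1 .
\]
Hence $d(\theta,\hat\theta)\le D:=C\kappa^2\sqrt L$. Put $\Delta=\hat\theta-\theta$ and $w_i=s_i(\Delta)/s_i(\theta)$. By \eqref{eq:psi},
\begin{equation}
\label{eq:trunc}
\sum_i\min(1,w_i^2)\le9D^2 .
\end{equation}

(a) By \eqref{eq:info} and \eqref{eq:trunc}, $\min(1,\Delta_1^2/\sigma^4)\le CD^2(\ell+q)/T$. The assumption on $T$ makes the right side less than $1$. This gives the first bound, and also $\hat\theta_1\le2\sigma^2$. Next, $\|\Delta\|_{\theta+\hat\theta}=d(\theta,\hat\theta)\le D$. Proposition \ref{prop:info} at the point $\theta+\hat\theta$ yields
\[
|\Delta_2|\le D\,\EE_2(\theta+\hat\theta)\le\frac{CD}{\sqrt T}\big(2\eta^2+|\Delta_2|+3n\nu^2\sigma^2\big).
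\]
The assumption on $T$ also gives $CD/\sqrt T\le\frac12$, and the second bound follows.

(b) Let $\epsilon=\max_k\EE_k(\theta)/\theta_k$. Since $|w|=\|\Delta\|_\theta$, we have $|w|_\infty\le\max_k|\Delta_k|/\theta_k\le\epsilon|w|$. Thus
\[
\sum_i\min(1,w_i^2)\ge\frac{|w|^2}{\max(1,|w|_\infty^2)}\ge\min(|w|^2,\epsilon^{-2}).
\]
By assumption $\epsilon^{-2}>9D^2$. So \eqref{eq:trunc} gives $\|\Delta\|_\theta\le3D$, and $|\Delta_j|\le3D\,\EE_j(\theta)$.
\end{proof}

\section{Proof of Proposition \ref{prop:flat}}
\label{sec:pflat}

We use the following formula. Suppose one coordinate of the state is measured at times $\tau_1<\cdots<\tau_N$ with weights $\alpha_a>0$. The corresponding block of $K$ is $M_{ab}=\alpha_a\alpha_b\min(\tau_a,\tau_b)$. Put $\tau_0=0$ and $\gamma_a=\tau_a-\tau_{a-1}$. Since the increments of a random walk are uncorrelated,
\begin{equation}
\label{eq:precision}
\inner{M^{-1}v}{v}=\sum_{a=1}^N\frac{(x_a-x_{a-1})^2}{\gamma_a},\qquad x_a=\frac{v_a}{\alpha_a},\quad x_0=0 .
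\end{equation}

\begin{proof}
\emph{The schedule.} Let $m\ge5$ be the largest integer with $2m^{m+2}\le n$. Then $c\ell\le m\le C\ell$ and $T\ge2m^7$. Set $\lambda=m^2$ and $g_k=m^{k+2}+1$ for $k=1,\ldots,m$. Define $\pi:\mathbb Z\to\mathbb Z$ by
\[
\pi(t)=t+g_k\qquad\text{if }t\equiv k\pmod m .
\]
It maps each residue class bijectively onto the next. So $\pi$ is a bijection, and $\pi^m(t)=t+P$ with $P=\sum_kg_k<2m^{m+2}\le n$. Hence $\pi$ has at most $P\le n-1$ orbits. We assign to them distinct vectors among $e_1,\ldots,e_{n-1}$.

Let $\tau_1<\cdots<\tau_N$ be the points of an orbit in $(2\lambda,T]$, and let $e$ be its vector. Define $\gamma_a$ as above, and $\gamma_{N+1}=\infty$. All $\gamma_a\ge2\lambda$, so
\[
\alpha_a^2:=\lambda\Big(\frac1{\gamma_a}+\frac1{\gamma_{a+1}}\Big)\le1 .
\]
Set $u'_{\tau_a}=\alpha_ae$, and $u'_t=0$ for $t\le2\lambda$. Our design is
\[
u_t=u'_t+\sqrt{1-|u_t'|^2}\;e_n .
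\]
Then $K=K'+K''$, where $K'$ belongs to the design $(u_t')$, and $K''$ to a one dimensional design with norms at most $1$.

\emph{The spectrum of $K'$.} This matrix has $2\lambda$ zero rows, and one block $M$ for each orbit. By \eqref{eq:precision} and $(x_a-x_{a-1})^2\le2x_a^2+2x_{a-1}^2$, we have $M\succeq\frac\lambda2I$. Moreover, $\lambda M^{-1}$ is tridiagonal with unit diagonal, and
\[
(\lambda M^{-1})_{a,a+1}^2=\frac1{(1+\gamma_{a+1}/\gamma_a)(1+\gamma_{a+1}/\gamma_{a+2})}\le\min\Big\{1,\frac{\gamma_a}{\gamma_{a+1}}\Big\},\qquad a<N.
\]
Suppose $\tau_a\equiv k\pmod m$ with $2\le k\le m$. Then $\gamma_{a+1}=g_k$ and $\gamma_a\le g_{k-1}+2\lambda\le2m^{k+1}$, where the term $2\lambda$ covers the case $a=1$. So the squared entry is at most $2/m$. At most $T/m$ times in $(2\lambda,T]$ have residue $1$. Summing $\hs{I-\lambda M^{-1}}^2$ over the blocks, we find that the eigenvalues $\mu_i$ of $K'$ satisfy
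\[
\sum_{\mu_i>0}(1-\lambda/\mu_i)^2\le6T/m .
\]
With $f(x)=(x-\lambda)/(x+\lambda)$, it follows that $\sum_if(\mu_i)^2\le6T/m+2\lambda\le7T/m$.

\emph{Adding $K''$.} We have $\lambda_i\ge\mu_i$, so $0\le f(\lambda_i)-f(\mu_i)\le2$. Inversion reverses the semidefinite order, and therefore
\[
\tr K(K+\lambda I)^{-1}\le\tr K'(K'+\lambda I)^{-1}+\tr K''(K''+\lambda I)^{-1}.
\]
Use $f(x)=2x/(x+\lambda)-1$, and apply Lemma \ref{lem:K}(ii) in dimension one to $K''$. Since $\sum_{i\ge1}\min(1,a^2/i^2)\le2a$ for $a>0$,
\[
\sum_i\big(f(\lambda_i)-f(\mu_i)\big)\le2\sum_i\min\Big\{1,\frac{4T^2}{\lambda i^2}\Big\}\le\frac{8T}m .
\]
Hence $\sum_if(\lambda_i)^2\le CT/m$.

If $\lambda_i\ge\lambda/2$, then $(1-\lambda/\lambda_i)^2\le9f(\lambda_i)^2$. At most $2\lambda$ eigenvalues are smaller than $\lambda/2$, and each is at least $\frac14$ by Lemma \ref{lem:K}(i). Together they contribute at most $32\lambda^3\le16T/m$. Thus $\sum_i(1-\lambda/\lambda_i)^2\le CT/m$.
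\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{sec:plower}

\begin{proof}
Let $\theta'=\theta+\Delta\in\Theta$ and $w_i=s_i(\Delta)/s_i(\theta)$. We claim that the pair is $|\Delta_j|/2$-hard for coordinate $j$ whenever
\begin{equation}
\label{eq:twopoint}
\|\Delta\|_\theta^2\le L\qquad\text{and}\qquad w_i\ge-\tfrac12\text{ for all }i .
\end{equation}
Indeed, the Gaussian laws then satisfy
\[
\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)=\tfrac12\sum_i\big(w_i-\log(1+w_i)\big)\le\tfrac12\sum_iw_i^2\le L/2 .
\]
By the Bretagnolle-Huber inequality \citep[Theorem 2.2(iii)]{Tsy}, every test errs with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\sqrt\delta\ge\delta$ under one of the two laws. The claim follows by considering the test that picks whichever of $\theta_j,\theta_j'$ is nearer to the estimate.

(b) Take $\Delta=\sqrt L\,J(\theta)^{-1}e_j/\EE_j(\theta)$. Then $\|\Delta\|_\theta^2=L$ and $\Delta_j=\sqrt L\,\EE_j(\theta)$. Also $|\Delta_k|\le\sqrt L\,\EE_k(\theta)\le\theta_k/2$, so \eqref{eq:twopoint} holds.

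(a) Replacing $(u_t,\sigma)$ by $(u_t/\nu,\nu\sigma)$ does not change the law of $Y$, so we may assume $\nu=1$.

\emph{The case $j=2$.} Let $u_t=\max(1,n/t)^{1/2}e_k$ for $t\equiv k\pmod n$, $1\le k\le n$. The median norm is $1$. In \eqref{eq:precision} for coordinate $k$, the first term equals $v_1^2/n$, and the others sum to at most $4|v|^2/n$. Hence $K\succeq\frac n5I$, and $s_i(\theta)\ge(\eta^2+n\sigma^2)/5$. So $\Delta=(0,\frac15\sqrt L\,r_2(\theta))$ satisfies \eqref{eq:twopoint}. Since $L\le T$, we have $r_2(\theta')\le2r_2(\theta)$ and $q(\theta')^2\le2q^2+n\sqrt{L/T}$.

\emph{The case $j=1$, with $\ell\le1+q$ or $n<2\cdot5^7$.} Here $\ell+q\le C(1+q)$. Take $u_t=e_1$ and $\Delta=(a\sigma^2,0)$, with $a=\sqrt{L(1+q)/(5T)}\le1$. By Lemma \ref{lem:K}(ii) in dimension one,
\[
\|\Delta\|_\theta^2=a^2\sum_i\Big(\frac{\lambda_i}{\lambda_i+q^2}\Big)^2
\le a^2\sum_{i\le T}\min\Big\{1,\frac{4T^2}{q^2i^2}\Big\}
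\le a^2T\min\Big\{1,\frac4q\Big\}\le L .
\]
So \eqref{eq:twopoint} holds. Also $q(\theta')\le q$ and $r_1(\theta')\le2r_1(\theta)$.

\emph{The remaining case of $j=1$.} Here $\ell+q\le2\ell$. Take the design and the number $\lambda$ of Proposition \ref{prop:flat}. Let $\Delta=a\sigma^2(-1,\lambda)$, with $a=c\sqrt{L\ell/T}\le\frac12$. Then $w_i=a(\lambda-\lambda_i)/(\lambda_i+q^2)\ge-a$, and $\|\Delta\|_\theta^2\le Ca^2T/\ell\le L$ if $c$ is small. So \eqref{eq:twopoint} holds. Moreover $q(\theta')^2\le2q^2+2a\lambda\le2q^2+C\ell^2$, which gives $r_1(\theta')\le Cr_1(\theta)$.

In all cases $|\Delta_j|\ge c\sqrt L\,r_j(\theta)$. Finally, if $T\ge Ln^2$, then $n\sqrt{L/T}\le1$ in the first case and $a\lambda\le C\ell^{5/2}/n\le C$ in the third. Thus $1+q(\theta')\le C(1+q)$.
\end{proof}

\section{The Thresholding Gap, Corollary \ref{cor:stve}}
\label{sec:gap}

\begin{proof}
The squared singular values of $R$ are the numbers $1/\lambda_i$. Let $\lambda$ be the $p$-th smallest eigenvalue of $K$. Let $a$ be the mean of the $p$ largest numbers $\lambda/\lambda_i$, and $b$ the mean of the others. Then $a\ge1\ge b$, and by Theorem \ref{thm:spread},
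\[
a-b\ge\frac1T\sum_i\Big|\frac\lambda{\lambda_i}-1\Big|\ge\frac1T\sum_i\Big(\frac{\lambda_i-\lambda}{\lambda_i+\lambda}\Big)^2\ge\frac c\ell .
\]
Therefore
\[
\frac1\Gamma=\Big(1-\frac pT\Big)\frac{a-b}a\ge\frac14\cdot\frac{a-b}{1+a-b}\ge\frac c\ell .
\]

Next let $E=\{t:|u_t|\le\nu\}$. By Lemma \ref{lem:K}(ii), the eigenvalues of $K_E$ with index at least $T/4$ are at most $64n\nu^2$. There are at least $T/4$ of them. By interlacing, $K$ also has at least $T/4$ eigenvalues this small, so $\hs{R}^2\ge T/(256n\nu^2)$.

The proof of Corollary 2 in \citet{KMMC} bounds the two errors of STVE, with probability at least $1-8\delta$, by $CB\Gamma/\sqrt T$ and by $p/\hs{R'}^2$ times this quantity. Since $p/\hs{R'}^2\le T/\hs{R}^2$, the corollary follows.
\end{proof}

It remains to compare \eqref{eq:closed_inst} with \eqref{eq:old}. Suppose that $\sum_ib_iy_i^2/(\lambda_i+1)$ is unbiased for $\theta_j$. Then $\Delta_j=\sum_ib_is_i(\Delta)/s_i(1,1)$ for all $\Delta$, so $\EE_j(1,1)\le|b|$ by the Cauchy-Schwarz inequality. Both STVE estimates have this form. For $p\ge T/4$, the estimate of $\sigma^2$ has $|b_i|\le C\Gamma(1+1/\lambda_i)/T$, and for $\eta^2$ this bound is multiplied by $p/\hs{R'}^2\le256n\nu^2$. Since $\lambda_i\ge|u_{min}|^2/4$ and $\nu\le|u_{max}|$, the right side of \eqref{eq:closed_inst} is at most a constant times the corresponding bound in \eqref{eq:old}.

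\end{document}
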